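# BIT COMPLEXITY OF IPM FOR $P_*(\kappa)$ LCPS: A BOUND QUASI-LINEAR IN THE NUMBER OF DIGITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic large-update interior point method (IPM) for $P_*(\kappa)$ linear complementarity problems (LCPs) with $b$-bit integer data and known $\kappa$. Suppose that a strictly feasible point with $O(b)$-bit dyadic entries is given, whose complementarity products agree up to a factor $n^{O(1)}$. Then the method reduces the complementarity gap by a factor $2^{L}$ in $\tilde O(n^{\bar\omega}(\sqrt{1+2\kappa}\,L+b))$ *bit* operations, and the word length of its inner iterations is independent of $L$ and $b$. Here $\bar\omega$ is any constant above $9/4$ by matrix multiplication preprints of 2026, and $\bar\omega=2.372$ by earlier results. Without a starting point, an exact solution is found, or shown not to exist, in $\tilde O(\sqrt{1+2\kappa}\,n^{\bar\omega+1}b)$ bit operations.

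*Mathematics Subject Classification.* 90C33, 90C51, 68Q25.

*Key words and phrases.* Interior point method, kernel function, bit complexity, large-update, linear complementarity problem.

## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in R^{n\times n}$ and a vector $q\in R^n$, we study the linear complementarity problem (LCP) of finding $x,s\in R^n$ with

$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0. \tag{1}$$

The case $\kappa=0$ contains linear optimization (LO) and convex quadratic optimization.

Interior point methods (IPMs) for this class go back to Kojima et al. [13]. Let $L$ be the number of binary digits by which the gap $x^Ts$ is to be reduced. Kim and Cho [12] proved that a large-update method based on an eligible kernel function needs $O((1+2\kappa)(\log n)^2n^{\frac1{p+1}}L)$ iterations, where $p\in[0,1]$. Other kernel functions give $O((1+2\kappa)\sqrt n(\log n)L)$ ([16]), and predictor-corrector methods give $O((1+\kappa)\sqrt nL)$ ([20]). E.-Nagy and Végh [7] showed how to exploit row scalings that reduce $\kappa$. Recently, Ma, Végh and Vladu [18] obtained the bound $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}L)$. Each of these iterations solves a linear system. For LO, the arithmetic cost per digit has been reduced to about one matrix multiplication ([4], [3], [11]).

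These results count iterations or operations on real numbers. However, the Newton systems may have condition number $2^{\Omega(L)}$, and the usual analyses use $\Omega(L)$ digits in each iteration. All bit complexity bounds for IPMs that we know are therefore at least quadratic in $L$, even for LO (see [23], [8]).

In this paper we remove the second factor $L$. For $b$-bit integer data, known $\kappa$, and a short dyadic starting point that is centered as in [12], we obtain an algorithm with

$$\tilde O\big(n^{\bar\omega}(\sqrt{1+2\kappa}\,L+b)\big)$$

bit complexity. The exponent $\bar\omega$ is specified in Section 2. Any $\bar\omega>9/4$ is allowed by [22] and [25]. Compared with the method of [18], run with fast matrix multiplication on numbers of $L\ge b$ digits, this saves a factor $L\cdot\min\{\sqrt{n(1+\kappa)},n^{9/8}\}$, up to logarithms. For exact solutions, where $L$ is about $nb$, we get $\tilde O(\sqrt{1+2\kappa}\,n^{\bar\omega+1}b)$ and need no starting point. For LO this is $\tilde O(n^{\bar\omega+1}b)$, whereas a bound $n^{\bar\omega}L^2$ corresponds to $n^{\bar\omega+2}b^2$.

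The algorithm does not write down its iterates in the original coordinates. It describes them by a scaling and a vector of short numbers. We show that the next $i$ outer iterations require only $\tilde O(i)$ digits of the scaled problem, so that $i$ digits have to be computed only once in $i$ iterations. This is the principle of the fast Euclidean algorithms of Lehmer, Knuth and Schönhage ([15], [24]), which was carried over to lattice reduction in [21]. It applies here because the matrices $(I+DMD)^{-1}$ are bounded uniformly over positive diagonal $D$, a fact that is also central in [18].

For the inner iterations we use a kernel function with a bounded domain, which is not eligible in the sense of [12]. We combine it with target following [10], incremental majorization [19], lazy matrix updates in the manner of [4], and the backward error analysis of such updates from [8]. The required versions of these tools are proved below.

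Section 2 contains the basic notions and the algorithm. Section 3 establishes the properties of the kernel function. The complexity bounds are derived in Section 4.

Our notation is as follows. Products, quotients, maxima and inequalities of vectors are componentwise, $e$ is the vector of ones, and $D=\mathrm{diag}(d)$. The extreme components of $x$ are $x_{min}$ and $x_{max}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ has base 2. A dyadic number is one with a finite binary expansion, and powers of two may have negative exponents. The symbol $\tilde O$ hides factors polynomial in the logarithms of $n$, $2+\kappa$, $L$, $b$, the ratio $\chi$ in (2), and any other parameter in the bound. Bit operations are counted on a random access machine with logarithmic cost, on which $\ell$-bit arithmetic costs $\tilde O(\ell)$.

## 2. Preliminaries

We first fix the assumptions and the representation of the iterates, and then state the algorithm.

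**Definition 2.1** ([13]). For $\kappa\ge0$, we call $M$ a *$P_*(\kappa)$ matrix* if every $\xi\in R^n$ satisfies
$$\xi^TM\xi+4\kappa\sum_{j}\max\{\xi_j(M\xi)_j,0\}\ge0 .$$

**Definition 2.2.** A pair $(x,s)\ge0$ with $s=Mx+q$ is *feasible*, and it is *strictly feasible* if $(x,s)>0$. A strictly feasible pair with $x^Ts\le\varepsilon$ is an *$\varepsilon$-approximate solution*.

We assume that $K:=\lceil\sqrt{1+2\kappa}\,\rceil$ is known and that the entries of $M$ and $q$ are integers of absolute value below $2^b$, where $b\ge1$. Except in Corollary 4.9, we are given a strictly feasible $(x^0,s^0)$ with $x^0<2^be$ and $2^bx^0$ integral, and a power of two $\varepsilon<(x^0)^Ts^0$. We put

$$\chi=\frac{(x^0s^0)_{max}}{(x^0s^0)_{min}},\qquad L=\log\frac{2\chi\,(x^0)^Ts^0}{\varepsilon}. \tag{2}$$

Let $\omega(a)$ be the exponent of multiplying an $n\times n^a$ matrix by an $n^a\times n$ matrix over the rationals. We fix a constant

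$$\bar\omega>\max\{\omega(1),\ \omega(\tfrac12)+\tfrac14\}. \tag{3}$$

Since $\omega(1)<2.372$ ([1]) and $\omega(\frac12)<2.05$ ([14]), we may take $\bar\omega=2.372$. The preprints [22] and [25] prove $\omega(1)\le\frac94$ and $\omega(\frac12)=2$ (see also [2]), which allows every $\bar\omega>\frac94$.

The following two consequences of Definition 2.1 are standard.

**Lemma 2.3.** *Let $M$ be a $P_*(\kappa)$ matrix.*

(i) *For $d>0$, the matrix $DMD$ is $P_*(\kappa)$, the inverse $Q=(I+DMD)^{-1}$ exists, and $\|Qp\|^2+\|(I-Q)p\|^2\le K^2\|p\|^2$ for all $p$.*

(ii) *Any two feasible pairs satisfy $x^Ts'+s^Tx'\le(1+4\kappa)(x^Ts+x'^Ts')$.*

*Proof.* (i): Apply Definition 2.1 to $D\xi$ to get the first claim. Let $\zeta=DMD\xi$ and $p=\xi+\zeta$. Since $\xi_j\zeta_j\le p_j^2/4$, we have $\xi^T\zeta\ge-\kappa\|p\|^2$. Hence $\|\xi\|^2+\|\zeta\|^2\le(1+2\kappa)\|p\|^2$, which gives the other two claims.

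(ii): We have $(x_j-x_j')(s_j-s_j')\le x_js_j+x_j's_j'$. Thus $(x-x')^T(s-s')\ge-4\kappa(x^Ts+x'^Ts')$, and expanding the left side gives the result. □

For $d>0$ and $\mu>0$ we use the scaled variables $\hat x=x/(d\sqrt\mu)$ and $\hat s=ds/\sqrt\mu$. In these variables the solutions of $s=Mx+q$ are

$$\hat x=Qp+c,\quad \hat s=p-\hat x\quad(p\in R^n),\qquad Q=(I+DMD)^{-1},\quad c=-\frac{QDq}{\sqrt\mu}. \tag{4}$$

We call $(Q,c)$ the *tableau* of $(d,\mu)$. The next lemma passes from one tableau to another without reference to $M$ and $q$.

**Lemma 2.4.** *Let $(Q,c)$ and $(Q',c')$ be the tableaux of $(d,\mu)$ and $(dg,\mu')$, where $g>0$. Put $G=\mathrm{diag}(g)$ and $F=(I-Q)G+QG^{-1}$. Then*

$$Q'=F^{-1}QG^{-1},\qquad c'=\sqrt{\mu/\mu'}\,F^{-1}c,\qquad \|F^{-1}\|\le K(\|G\|+\|G^{-1}\|).$$

*Proof.* Let $\bar M=DMD$. From $I-Q=Q\bar M$ we get $F=QG^{-1}(I+G\bar MG)$, so $F^{-1}=Q'GQ^{-1}$. This gives both formulas. Moreover,
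$$F^{-1}=Q'G(I+\bar M)=Q'G+(I-Q')G^{-1},$$
and Lemma 2.3 (i) gives the bound. □

**Definition 2.5.** A *state of width $W$* is a triple $(d,\mu,p)$ such that $\sqrt\mu$ and all $d_j$ are powers of two, $p$ is dyadic, and the point (4) satisfies
$$\hat x,\hat s>0,\qquad \tfrac25e\le\hat x\hat s\le2We,\qquad \tfrac13e\le\hat x/\hat s\le3e .$$

A state describes an exactly feasible point of (1), and it satisfies $\hat x,\hat s\ge e/3$.

Let $(\tilde x,\tilde s)>0$ approximate a point in the scaled variables of $(d,\mu)$, and let $\mu^+$ be a power of four. To *encode* this point, we choose powers of two $g_j$ with $\frac12\le\tilde x_j/(g_j^2\tilde s_j)<2$ and form the triple

$$(dg,\ \mu^+,\ p^+),\qquad p^+=\text{a rounding of }\sqrt{\mu/\mu^+}\,(\tilde x/g+g\tilde s). \tag{5}$$

Let $\mu_0$ be the largest power of four not exceeding $(x^0s^0)_{min}$. Let $W_0$ be the least power of two with $x^0s^0\le W_0\mu_0e$, so that $1\le W_0<8\chi$. The first state encodes $(x^0,s^0)$, with $d=e$, $\mu=1$ and $\mu^+=\mu_0$. We put
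$$N=2nKW_0,\qquad \eta=10^{-4},\qquad k=\lceil\sqrt n\,\rceil,\qquad \rho=8K\lceil\sqrt{nk}\,\rceil .$$

An outer iteration starts from a state of width $W$ and works in its scaled variables. It takes a dyadic vector $w^0$ with $\|\hat x\hat s/w^0-e\|_\infty\le\eta/n$ and sets

$$(w^+,\mu^+,W^+)=\begin{cases}(\max\{w^0,4e\},\ 4\mu,\ W/2)&\text{if }W>1,\\ (e/4,\ \mu/4,\ 1)&\text{if }W=1.\end{cases} \tag{6}$$

The first case improves centrality and the second is a large update of $\mu$. In both cases $w^0,w^+\ge e/4$ and $\|w^+-w^0\|_\infty\le4$. The inner iterates $u=(x,s,w,t)\in R^{3n+1}$ start at $u^0=(\hat x,\hat s,w^0,0)$ and lie in the affine space
$$\mathcal A=\{u:\ s-\hat s=DMD(x-\hat x),\ \ w=w^0+t(w^+-w^0)\}.$$
We call $u_j=(x_j,s_j,w_j)$ the $j$-th *block*. The aim is to reach $t\approx1$ while $xs$ stays close to $w$. For this we use the kernel function

$$\psi(v)=\frac1{1-4(v-1)^2}-1,\qquad \tfrac12<v<\tfrac32 . \tag{7}$$

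For a positive $a\in R^3$ let $v(a)=a_1a_2/a_3$ and $\sigma(a)=1-4(v(a)-1)^2$. On $\mathcal D=\{a>0:\sigma(a)>0\}$ we define
$$\phi(a)=\psi(v(a)),\qquad \gamma_i(a)=\frac1{\sigma(a)^3a_i^2},\qquad \|y\|_a^2=\sum_{i=1}^3\gamma_i(a)y_i^2,$$
and the boxes
$$\mathcal B_\theta(a)=\{y\in R^3:\ \|(y-a)/a\|_\infty\le\theta\eta\sigma(a)\}.$$
The potential function is
$$\Phi(u)=\rho(2-t)^2+\sum_{j=1}^n\phi(u_j).$$

To *anchor* block $j$ means to choose $a^j\in\mathcal D$ with $\|u_j-a^j\|_{a^j}\le\eta/(100\sqrt n)$ at the current iterate. Then $u_j\in\mathcal B_{1/100}(a^j)$. Given anchors, and weights $H_{ji}$ with

$$300\,\gamma_i(a^j)\le H_{ji}\le1200\,\gamma_i(a^j),\qquad i=1,2,3, \tag{8}$$

we define the quadratic model $m(u)=\rho(2-t)^2+\sum_jm_j(u_j)$, where
$$m_j(y)=\phi(a^j)+\nabla\phi(a^j)^T(y-a^j)+\frac12\sum_{i=1}^3H_{ji}(y_i-a^j_i)^2 .$$
Let $u^*$ be the minimizer of $m$ on $\mathcal A$. The following step rule leaves room for rounding errors.

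**Definition 2.6.** A step $u:=u+\alpha(u^*-u)$ with $0\le\alpha\le1$ is *admissible* if the new point satisfies $t\le1+\eta$ and $u_j\in\mathcal B_1(a^j)$ for all $j$, and if one of the following holds and is reported as its *type*:

(a) $t\ge1-\eta$;

(b) $\alpha=1$;

(c) $u_j\notin\mathcal B_{1/2}(a^j)$ for a reported index $j$.

**Algorithm**

```
Input:
    M, q, K; a strictly feasible point (x^0, s^0); an accuracy ε;
begin
    encode (x^0, s^0) as a state (d, μ, p); W := W_0;
    while W > 1 or 3nμ > ε do                       (outer iteration)
    begin
        obtain an approximate tableau (Lemma 4.7);
        choose w^0, w^+, μ^+, W^+ by (6); u := u^0;
        repeat                                      (inner iteration)
            anchor all blocks and select weights (Lemma 4.4);
            for l = 1, ..., k do
            begin
                take an admissible step;
                if its type is (a) or (b) then leave the for loop;
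                anchor the reported block j again;
                H_ji := 600 γ_i(a^j) for i = 1, 2, 3;
            end
        until a step of type (a) has been taken;
        encode the last iterate by (5); W := W^+;
    end
    output a rounding of the point described by (d, μ, p);
end
```

## 3. The kernel function and its properties

Write $\sigma=1-4(v-1)^2\in(0,1]$. Differentiating (7), we get

$$\psi'(v)=\frac{8(v-1)}{\sigma^2},\qquad |\psi'(v)|\le\frac4{\sigma^2},\qquad 0<\psi''(v)=\frac{32-24\sigma}{\sigma^3}\le\frac{32}{\sigma^3}. \tag{9}$$

In particular $\psi\ge0$ and $\psi(1)=\psi'(1)=0$. The function $\phi$ is not convex, but it is close to its linearization on each box.

**Lemma 3.1.** *Let $a\in\mathcal D$, $y\in\mathcal B_1(a)$ and $h=(y-a)/a$. Then*

(i) $|\sigma(y)-\sigma(a)|\le25\|h\|_\infty\le25\eta\sigma(a)$*, so that $y\in\mathcal D$;*

(ii) $|\ln(\gamma_i(y)/\gamma_i(a))|\le80\|y-a\|_a$ *for $i=1,2,3$;*

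(iii) $|\phi(y)-\phi(a)-\nabla\phi(a)^T(y-a)|\le125\|y-a\|_a^2$.

*Proof.* (i): From $v(y)=v(a)(1+h_1)(1+h_2)/(1+h_3)$ and $\|h\|_\infty\le\eta$ we get $|v(y)-v(a)|\le6\|h\|_\infty$. Therefore
$$|\sigma(y)-\sigma(a)|=4|v(y)-v(a)|\,|v(y)+v(a)-2|\le24(1+6\eta)\|h\|_\infty .$$

(ii): Put $\lambda=\|h\|_\infty/\sigma(a)\le\eta$. By (i), the left side is at most $75\lambda/(1-25\eta)+2\lambda/(1-\eta)\le80\lambda$. Also $\lambda\le\|h\|\sigma(a)^{-3/2}=\|y-a\|_a$.

(iii): For $0\le\tau\le1$ let $V(\tau)=v(a+\tau(y-a))$ and $z_i=h_i/(1+\tau h_i)$. Then
$$V'=V(z_1+z_2-z_3),\qquad V''=V\big((z_1+z_2-z_3)^2-z_1^2-z_2^2+z_3^2\big).$$
By (i) we have $V<\frac32$, so $V'^2\le\frac{27}4\|z\|^2$ and $|V''|\le6\|z\|^2$. By (9) and (i),
$$|(\psi\circ V)''|\le\frac{240\,\|h\|^2}{(1-\eta)^2(1-25\eta)^3\sigma(a)^3}\le250\|y-a\|_a^2 .$$
Taylor's formula completes the proof. □

The next lemma shows that $m$ majorizes $\Phi$. It also shows that the large part of the gradient of $m_j$ keeps a fixed sign pattern on the whole box.

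**Lemma 3.2.** *Let $u_j\in\mathcal B_1(a^j)$ and $\delta_j=\|u_j-a^j\|_{a^j}$. Then*

(i) $25\delta_j^2\le m_j(u_j)-\phi(u_j)\le725\delta_j^2$;

(ii) *there are $\pi_j\in R$, $\beta_{j1},\beta_{j2},\beta_{j3}\in[\frac45,\frac65]$ and $z_j\in R^3$ with $\|z_j\|\le2000\,\delta_j$ such that*
$$a^j\,\nabla m_j(u_j)=\pi_j(\beta_{j1},\beta_{j2},-\beta_{j3})+z_j .$$

*Proof.* (i) follows from (8) and Lemma 3.1 (iii).

(ii): Write $a=a^j$, $\sigma=\sigma(a)$, $h=(u_j-a)/a$ and $\pi_j=v(a)\psi'(v(a))$. Then $a\nabla m_j(u_j)=\pi_j(1,1,-1)+y$, where $|y_i|\le1200|h_i|/\sigma^3$ by (8).

If $\sigma\le\frac34$, then $|v(a)-1|\ge\frac14$, so $|\pi_j|\ge\sigma^{-2}$ by (9). Hence $|y_i|\le1200\eta\sigma^{-2}\le|\pi_j|/5$. We absorb $y$ into the $\beta_{ji}$ and take $z_j=0$.

If $\sigma>\frac34$, we take $\beta_{ji}=1$ and $z_j=y$. Then $\|z_j\|\le1200\sigma^{-3/2}\delta_j\le2000\,\delta_j$. □

We measure the total distance from the anchors by $\delta(u)=(\sum_j\delta_j^2)^{1/2}$.

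## 4. Complexity analysis

Lemmas 4.1–4.4 concern one outer iteration that starts from a state and takes arbitrary admissible steps. Afterwards we show how to find such steps using short numbers.

We first show that the model cannot have its minimizer close to the anchors.

**Lemma 4.1.** *Suppose that $u=u^*$ satisfies $-\eta\le t\le1+\eta$ and $u_j\in\mathcal B_1(a^j)$ for all $j$. Then $\delta(u)^2\ge k\eta^2/4$.*

*Proof.* Write $a^j=(\bar x_j,\bar s_j,\bar w_j)$ and $\Delta w=w^+-w^0$. We have $w_j\ge\frac14-4\eta$, and so $\bar w_j\ge\frac15$. Let $\beta_1,\beta_2,\beta_3\in R^n$ collect the numbers from Lemma 3.2 (ii), and put $\varrho=\sqrt{\bar x\bar s/(\beta_1\beta_2)}$. We look for a direction $(\Delta x,\Delta s,\Delta w,1)$ parallel to $\mathcal A$ such that

$$\beta_1\xi_1+\beta_2\xi_2=\beta_3\xi_3,\qquad\text{where }\ \xi_1=\frac{\Delta x}{\bar x},\quad \xi_2=\frac{\Delta s}{\bar s},\quad \xi_3=\frac{\Delta w}{\bar w}. \tag{10}$$

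With $g=\sqrt{\bar x\beta_2/(\bar s\beta_1)}$ we have $\varrho\beta_1\xi_1=\Delta x/g$ and $\varrho\beta_2\xi_2=g\Delta s$. By Lemma 2.3 (i), applied to the scaling $dg$, such a direction exists and
$$\|\varrho\beta_1\xi_1\|^2+\|\varrho\beta_2\xi_2\|^2\le K^2\|\varrho\beta_3\xi_3\|^2 .$$
Since $\bar w/2\le\bar x\bar s\le3\bar w/2$, the vectors $(\varrho\beta_1)^2$ and $(\varrho\beta_2)^2$ are at least $\bar w/3\ge e/15$, and $(\varrho\beta_3)^2\le4\bar w$. Using $|\Delta w_j|\le4$, we obtain
$$\|\xi_1\|^2+\|\xi_2\|^2+\|\xi_3\|^2\le15\cdot320K^2n+400n\le75^2K^2n .$$

The derivative of $m$ at $u^*$ in this direction is zero. By (10), the terms containing $\pi_j$ cancel. Hence
$$\rho\le2\rho(2-t)=\sum_jz_j^T(\xi_{1j},\xi_{2j},\xi_{3j})\le2000\cdot75\,K\sqrt n\,\delta(u).$$
As $\rho\ge8K\sqrt{nk}$, it follows that $\delta(u)\ge\eta\sqrt k/2$. □

For an inner iteration, let $E$ be the value of $\delta(u)^2$ at its end plus the values $\delta_j^2$ of the reported blocks just before they are anchored again. We call every inner iteration except the last one *complete*.

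**Lemma 4.2.** *All iterates satisfy $\Phi(u)\le4\rho+2\eta$ and $-\eta\le t\le1+\eta$. Each complete inner iteration has $E\ge k\eta^2/4$, and the sum of $E$ over the complete inner iterations is at most $\rho$. In particular, there are $O(Kn^{1/4})$ inner iterations.*

*Proof.* By the choice of $w^0$ we have $\Phi(u^0)\le4\rho+\eta$. Consider an inner iteration that starts with the value $\Phi_0\le4\rho+\eta$.

Since $m$ is convex, a step does not increase $m(u)$. By Lemma 3.2 (i), a block that has just been anchored has $m_j(u_j)-\phi(u_j)\le725\eta^2/(10^4n)$. At most $n+k\le2n$ anchorings occur, so these excesses add up to less than $\eta^2/4$. Discarding an old anchor removes an excess of at least $25\delta_j^2$, and we always have $\Phi(u)+25\delta(u)^2\le m(u)$. Thus $\Phi(u)\le\Phi_0+\eta^2/4$ throughout the iteration, and at its end

$$\Phi(u)\le\Phi_0-25E+\eta^2/4. \tag{11}$$

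In particular $\rho(2-t)^2\le4\rho+2\eta$ throughout, which gives $t\ge-\eta$.

A complete iteration either ends with a step of type (b) or contains $k$ steps of type (c). In the first case $E\ge k\eta^2/4$ by Lemma 4.1. In the second case the same bound holds, because $u_j\notin\mathcal B_{1/2}(a^j)$ implies $\delta_j\ge\eta/2$. By (11), $\Phi$ then decreases by at least $24E$, so the argument applies to the next iteration as well.

Since $\Phi\ge0$, the sum of the values $E$ is at most $\rho$. Hence there are at most $4\rho/(k\eta^2)=O(Kn^{1/4})$ complete iterations. □

We call a positive quantity *moderate* if it lies between $N^{-C}$ and $N^C$ for an absolute constant $C$. Note that $N$ involves neither $\varepsilon$ nor $b$.

**Lemma 4.3.** *The components and the values of $\sigma$ of all blocks and anchors are moderate. So are the weights and the number of steps.*

*Proof.* By Lemma 4.2, $\frac15\le w_j\le O(W_0)$ and $1/\sigma(u_j)\le4\rho+2$. Also $w_j/2<x_js_j<3w_j/2$. Apply Lemma 2.3 (ii) to $(\hat x,\hat s)$ and $(x,s)$ in the scaled problem. As $\hat x,\hat s\ge e/3$, we get $e^T(x+s)=O(K^2nW_0)$. The lower bounds on $x_j$ and $s_j$ follow from $x_js_j\ge\frac1{10}$. The remaining claims follow from Lemma 3.1 (i), (8) and Lemma 4.2. □

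Next we select the weights at the start of each inner iteration. The changes made within the for loop are temporary and are discarded when the loop ends. The argument is a variant of the one in [4].

**Lemma 4.4.** *The weights can be selected, with $\tilde O(n)$ arithmetic operations and comparisons per inner iteration, so that (8) holds and*
$$\sum_i\sqrt{r_i}=O\big(K\sqrt n\,(\log2n)^{3/2}\big),$$
*where $r_i$ is the number of weights in which selections $i$ and $i+1$ differ.*

*Proof.* For positive numbers let $\mathrm{dist}(y,y')=1-\min\{y/y',y'/y\}$. This is a metric, because it equals $1-\exp(-|\ln(y/y')|)$. It is at most $\min\{1,|\ln(y/y')|\}$. Let $y^i\in R^{3n}$ list the numbers $600\gamma_l(a^j)$ at the start of inner iteration $i$. Condition (8) says that each weight is within distance $\frac12$ of the corresponding component of $y^i$.

Consider a complete iteration $i$. The blocks that are anchored again contribute at most $3k$ to $\|\mathrm{dist}(y^i,y^{i+1})\|^2$. For every other block we apply Lemma 3.1 (ii) to the final iterate, once with the old anchor and once with the new one. This gives $\|\mathrm{dist}(y^i,y^{i+1})\|^2=O(k+E_i)=O(E_i)$. By Lemma 4.2,

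$$\sum_i\|\mathrm{dist}(y^i,y^{i+1})\|=O\Big(\sum_iE_i/\sqrt k\Big)=O(K\sqrt n). \tag{12}$$

The first selection is $y^1$. Later, let $z$ be the vector of distances between the selected weights and the current $y^i$. Sort it as $z_{(1)}\ge z_{(2)}\ge\cdots$, with $z_{(l)}=0$ for $l>3n$, and let $J=\lceil\log(3n+1)\rceil$. While $z_{(1)}>\frac12$, there is a power of two $r\le 3n$ with $z_{(r)}-z_{(2r)}\ge1/(2J)$. We then reset the $\min\{2r,3n\}$ weights with the largest distances to their values in $y^i$. One sorting suffices for all resets of an iteration.

The function $\|z\|_*=\sum_lz_{(l)}/\sqrt l$ is monotone and subadditive on nonnegative vectors, and $\|z\|_*\le\sqrt{1+\ln 3n}\,\|z\|$. It starts at zero. By (12), the changes of $y^i$ increase it by $O(K\sqrt{nJ})$ in total. A reset replaces $z_{(l)}$ by $z_{(l+2r)}$, so it decreases $\|z\|_*$ by at least
$$\sum_{l\le r}\frac{z_{(r)}-z_{(2r)}}{\sqrt l}\ge\frac{\sqrt r}{2J}.$$
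Hence the sum of $\sqrt{2r}$ over all resets is $O(K\sqrt nJ^{3/2})$. The claim follows because the square root is subadditive. □

We now turn to bit operations. The function $\omega(a)$ is convex ([17]), so (3) gives $\omega(a)<\bar\omega-(1-a)/2$ on $[\frac12,1]$, with a uniform margin. We use bilinear algorithms for a sufficiently fine finite set of values $a$. After denominators are cleared, their recursive application lengthens the numbers by $O(\log 2n)$ bits. Therefore, for $r\le n$, an $n\times r$ matrix and an $r\times n$ matrix with $\ell$-bit fixed-point entries can be multiplied exactly in

$$\tilde O\big(n^{\bar\omega-1/2}(\sqrt r+n^{1/4})\,\ell\big) \tag{13}$$

bit operations. We also use the elementary estimate

$$\|\tilde X^{-1}-X^{-1}\|\le2\|X^{-1}\|^2\|\tilde X-X\|\qquad\text{if }\ \|X^{-1}\|\,\|\tilde X-X\|\le\tfrac12 . \tag{14}$$

The next lemma is a form of the stability of recursive inversion shown in [6]. Accuracy always means absolute error in norm.

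**Lemma 4.5.** *Fix an expression built from matrix sums, products, transposes and inverses. Suppose that all dimensions are at most $n\le2^\ell$, where $\ell\ge1$, and that the arguments and the inverses that occur have norm at most $2^\ell$. There is a constant $C$, depending only on the expression, with the following property. For $P\ge0$, the value can be computed to accuracy $2^{-P}$ from arguments known to accuracy $2^{-P-C\ell}$. This takes $\tilde O(n^{\bar\omega}(P+\ell))$ bit operations on numbers of $O(P+\ell\log2n)$ bits.*

*Proof.* All subexpressions have norm $2^{O(\ell)}$. By this and (14), each operation enlarges the errors by a factor $2^{O(\ell)}$. It therefore suffices to invert an exactly given dyadic matrix $X$. Since $X^{-1}=(X^TX)^{-1}X^T$, we may assume, after enlarging $\ell$ by a constant factor, that $X$ is symmetric with spectrum in $[2^{-\ell},2^\ell]$.

Split $X$ into blocks of half the size. Both $X_{11}$ and $S=X_{22}-X_{21}X_{11}^{-1}X_{12}$ have their spectra in the same interval. The blocks of $X^{-1}$ are fixed polynomials in $X_{11}^{-1}$, $S^{-1}$, $X_{12}$ and $X_{21}$.

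Compute $X_{11}^{-1}$ recursively to accuracy $2^{-P-C'\ell}$, and form a symmetric rounded approximation $\tilde S$ of $S$. For a large absolute constant $C'$, the spectrum of $\tilde S$ lies in $[2^{-\ell-1},2^{\ell+1}]$. Invert $\tilde S$ recursively to the same accuracy, treating it as exact input. By (14) this yields $X^{-1}$ to accuracy $2^{-P}$.

Each level of the recursion adds $1$ to $\ell$ and $C'\ell$ to $P$. So $O(P+\ell\log2n)$ bits suffice at all levels. Level $i$ performs $O(2^i)$ products of size $\lceil n/2^i\rceil$, and (13) gives the cost. □

With these tools, a whole outer iteration can be carried out on short numbers.

**Lemma 4.6.** *There is an absolute constant $C_0$ with the following property. Let a state of width $W\le W_0$ be given, where $W\ge1$ is a power of two and $p$ has $O(\log N)$-bit entries. Let its tableau be known to accuracy $N^{-C_0}$. Then the outer iteration can be performed in $\tilde O(Kn^{\bar\omega})$ bit operations on numbers of $O(\log^2N)$ bits. It produces a moderate vector $g$ and a vector $p^+$ with $O(\log N)$-bit entries such that (5) is a state of width $W^+$.*

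*Proof.* We use powers of two $\vartheta$, $\lambda$ and $\vartheta'$ of orders $N^{-C_1}$, $N^{C_2}$ and $N^{-C_3}$. The absolute constants $C_1,C_2,C_3,C_0$ are chosen sufficiently large, in this order. We argue by induction on the steps, so Lemma 4.3 applies to all quantities formed so far.

*Admissible steps.* The exact iterate $u\in\mathcal A$ is never computed. We store an approximation $\tilde u$, which initially has accuracy $\vartheta$ and is obtained from (4). Suppose for the moment that an approximation $\tilde u^*$ of $u^*$ with accuracy $\vartheta$ is available at each step.

Let $\alpha$ be the least number in $[0,1]$ for which $\tilde u+\alpha(\tilde u^*-\tilde u)$ has $t\ge1$ or has a block outside the interior of $\mathcal B_{3/4}(a^j)$. We report type (a) or (c) accordingly. If there is no such number, we take $\alpha=1$ and report type (b). We then round the new stored point to accuracy $\vartheta$. The exact iterate is defined by the same $\alpha$.

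After $i$ steps, $\|\tilde u-u\|\le(i+1)\vartheta$. The number of steps and the side lengths of the boxes are moderate. So, for large $C_1$, the error is less than $\eta$ and less than the margins between $\mathcal B_{1/2}$, $\mathcal B_{3/4}$ and $\mathcal B_1$. The reported type is therefore correct. If $\alpha>0$, the stored point before rounding has $t\le1$ and all blocks in $\mathcal B_{3/4}(a^j)$. If $\alpha=0$, then $u$ does not move. In both cases the step is admissible. For large $C_1$, Lemma 4.3 also shows that $a^j=\tilde u_j$ is a valid anchor. The anchors, gradients, weights and step sizes are thus rational numbers of $O(\log N)$ bits.

*The minimizer.* Let $H$ be the Hessian of $m$. It is diagonal, with the moderate entries $H_{ji}$ and $2\rho$. The directions parallel to $\mathcal A$ form the range of
$$A=\begin{pmatrix}Q&0\\ I-Q&0\\ 0&w^+-w^0\\ 0&1\end{pmatrix},\qquad A^TA\succeq\tfrac12I .$$
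Put $\Pi=I-A(A^TA)^{-1}A^T$, $\Gamma=H+\lambda\Pi$ and $f=\nabla m(u^0)$. Let $y=u^0-u^*$ and $f^*=f-Hy$. Then $\Pi y=0$, and $\Pi f^*=f^*$ by optimality. Thus $\Gamma(y+f^*/\lambda)=f+Hf^*/\lambda$, that is,
$$y-\Gamma^{-1}f=(\Gamma^{-1}H-I)f^*/\lambda .$$
We have $\|\Gamma^{-1}\|\le\|H^{-1}\|$. Also $\|y\|\le\|H^{-1}\|\|f\|$, because $y^THy=y^Tf$. Hence the right side has norm at most $N^{O(1)}/\lambda\le\vartheta/2$. It remains to compute $u^0-\Gamma^{-1}f$ to accuracy $\vartheta/2$.

We maintain a matrix $Z\approx\Gamma^{-1}$ and control its *defect* $\|Z^{-1}-\Gamma\|$. At the start we compute $\Gamma^{-1}$ to accuracy $\vartheta'$ by Lemma 4.5. Suppose now that $r$ weights change. Then $\Gamma$ changes by $U\Delta U^T$, where $U$ consists of $r$ columns of the identity and $\Delta$ is diagonal. The matrix

$$Z'=(Z^{-1}+U\Delta U^T)^{-1}=Z-ZU\Delta\,(I+U^TZU\Delta)^{-1}U^TZ \tag{15}$$

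has exactly the same defect with respect to the new $\Gamma$.

As long as the defect is below half the lower bound on the diagonal of $H$, the matrices $Z$, $Z'$ and their inverses have norm $N^{O(1)}$, with an exponent independent of $C_3$. The same holds for
$$(I+U^TZU\Delta)^{-1}=I-U^TZ'U\Delta .$$
So (15) can be evaluated to accuracy $\vartheta'$. By (14), the evaluation error *adds* at most $N^{O(1)}\vartheta'$ to the defect. There are $N^{O(1)}$ updates, so the defect remains at most $N^{O(1)}\vartheta'$. For large $C_3$, (14) shows that $Z$, together with roundings of $f$ and $u^0$ to accuracy $\vartheta'$, gives the required $\tilde u^*$.

*Cost.* At the start of an inner iteration we hold an explicit matrix $Z_0$ for the selected weights. We update it by (15), using Lemma 4.5 for the $r\times r$ inverse and (13) for the products. By Lemmas 4.2 and 4.4, these updates cost in total
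$$\sum_i\tilde O\big(n^{\bar\omega-1/2}(\sqrt{r_i}+n^{1/4})\big)=\tilde O(Kn^{\bar\omega}).$$

Within the for loop we apply (15) to one weight at a time, and store $Z$ as $Z_0$ minus a list of at most $3k$ outer products of rounded vectors. A row or column of $Z$ then costs $O(nk)$ operations. The product of $Z_0$ with the rounded $f$ costs $O(n^2)$ operations at the start and $O(n)$ per step, since only three entries of $f$ change. So a step costs $O(nk)$ operations, and an inner iteration costs $O(n^2+nk^2)=O(n^2)$. By Lemma 4.2 this adds $\tilde O(Kn^{9/4})$ bit operations, and $\bar\omega>\frac94$ by (3).

*The new state.* The last iterate has $|t-1|\le\eta$, so $\|w/w^+-e\|_\infty\le16\eta$. It also satisfies $w/2<xs<3w/2$. The vector $g$ in (5) is moderate by Lemma 4.3. In the new scaled variables this iterate is $(x',s')=\sqrt{\mu/\mu^+}\,(x/g,\,gs)$. If $p^+$ is rounded to accuracy $\vartheta$, then $\|p^+-x'-s'\|\le N^{O(1)}\vartheta$.

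By Lemma 2.3 (i), the point of the new triple is within $K\|p^+-x'-s'\|$ of $(x',s')$. For large $C_1$ this is a relative error below $10^{-3}$ in each component. Hence its ratios lie in $[\frac13,3]$, and its products lie between $0.49\,w^+\mu/\mu^+$ and $1.51\,w^+\mu/\mu^+$. For $W=1$ we have $w^+\mu/\mu^+=e$. For $W\ge2$ we have $e\le w^+\mu/\mu^+\le0.51We$. In both cases the new triple is a state of width $W^+$. □

The last argument also shows that the encoding of $(x^0,s^0)$ is a state of width $W_0$.

It remains to supply the tableaux. Computing each of them from $M$ and $q$ would bring back a cost quadratic in $L$. The following lemma avoids this.

**Lemma 4.7.** *Let $T$ be the number of outer iterations. The tableaux required in Lemma 4.6 can be supplied, each one when it is needed, in a total of $\tilde O(n^{\bar\omega}(T+b))$ bit operations.*

*Proof.* By (6), $T$ is known in advance. Number the outer iterations $0,\dots,T-1$, and let $\mathcal T_i$ be the tableau of iteration $i$. We have $\|Q\|\le K$ and $\|c\|=\|\hat x-Qp\|\le N^{O(1)}$.

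One outer iteration changes $\mu$ and each $d_j$ by a moderate factor. So, for two iterations at most $2^l$ apart, all arguments and inverses in the formulas of Lemma 2.4 have norm $N^{O(2^l)}$. By Lemma 4.5 there is an absolute integer $C\ge C_0$ with the following property. Put
$$P_l=C\,2^l\lceil\log N\rceil .$$
If $0\le i'-i\le2^l$, then $\mathcal T_{i'}$ can be computed to accuracy $2^{-P_l}$ from $\mathcal T_i$ known to accuracy $2^{-2P_l}=2^{-P_{l+1}}$, in $\tilde O(n^{\bar\omega}2^l)$ bit operations.

Let $J=\lceil\log T\rceil$. We keep registers $0,\dots,J$ with the following invariant. During iteration $i$, register $l$ holds $\mathcal T_{2^l\lfloor i/2^l\rfloor}$ to accuracy $2^{-P_l}$, together with the binary exponents of its $d$ and $\mu$.

Register $J$ always holds $\mathcal T_0$. We compute it once from (4), by Lemma 4.5 with $\ell=O(b+\log N)$, at cost $\tilde O(n^{\bar\omega}(T+b))$.

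Before iteration $i$ we go through $l=J-1,\dots,0$. Whenever $2^l$ divides $i$, we recompute register $l$ from register $l+1$. The two tableaux are $0$ or $2^l$ iterations apart, and both scalings are already known. So the property above preserves the invariant. In particular, register $0$ holds $\mathcal T_i$ to accuracy $N^{-C_0}$.

Register $l$ is recomputed $\lceil T/2^l\rceil$ times, at total cost $\tilde O(n^{\bar\omega}T)$. Summing over $l<J$ proves the lemma. □

We can now state the main result.

**Theorem 4.8.** *Let $M$ be a $P_*(\kappa)$ matrix with $\kappa$ known, and let $M$ and $q$ have integer entries of absolute value below $2^b$. Let $(x^0,s^0)$ be strictly feasible, with $x^0<2^be$ and $2^bx^0$ integral. Let $\varepsilon<(x^0)^Ts^0$ be a power of two, and let $\chi$, $L$ and $\bar\omega$ be as in (2) and (3). Then the algorithm returns an $\varepsilon$-approximate solution after*
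$$\tilde O\Big(n^{\bar\omega}\big(\sqrt{1+2\kappa}\,L+b\big)\Big)$$
*bit operations, where the hidden factor is polynomial in $\log(2nK\chi Lb)$. It performs $O(\sqrt{1+2\kappa}\,n^{1/4}L)$ inner iterations, all on numbers of $O(\log^2(2nK\chi))$ bits. The output has dyadic entries of $\tilde O(L+b)$ bits and satisfies $(xs)_{max}\le6(xs)_{min}$.*

*Proof.* After $\log W_0$ outer iterations we have $W=1$ and $\mu=W_0^2\mu_0$. Every further outer iteration divides $\mu$ by four. Since $W_0<8\chi$ and $n\mu_0\le(x^0)^Ts^0$, we get $T=O(L)$. Lemmas 4.2, 4.6 and 4.7 give the stated bounds for the outer iterations. The first encoding costs $\tilde O(n^2b)$.

The last state describes an exactly feasible pair $(x,s)$ with $\frac25\mu e\le xs\le2\mu e$ and $3n\mu\le\varepsilon$. For some $\ell=O(b+T\log N)$, the numbers $\mu$, $d_j$, $x_j$ and $s_j$ lie in $[2^{-\ell},2^\ell]$, and $\|M\|\le2^\ell$. By (4) and Lemma 4.5, we compute a dyadic $x'$ with $\|x'-x\|\le2^{-2\ell-7}$ in $\tilde O(n^{\bar\omega}\ell)$ bit operations. We then compute $s'=Mx'+q$ exactly.

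Each component of $(x',s')$ is within one percent of the corresponding component of $(x,s)$. Hence $(x',s')$ is strictly feasible, its gap is at most $3n\mu\le\varepsilon$, and its products differ by a factor of at most 6. □

For exact solutions we use the artificial problem of [13] and a final projection in the spirit of [9].

**Corollary 4.9.** *Let $M$, $q$ and $\kappa$ be as in Theorem 4.8, with no starting point given. In $\tilde O(\sqrt{1+2\kappa}\,n^{\bar\omega+1}b)$ bit operations one can compute an exact rational solution of (1) or decide that there is none.*

*Proof.* Let $\Lambda=n(b+\log2n)$ and $R=(n2^b)^n$. Consider the LCP of size $2n$, in the variables $(x,y)$, with data
$$M'=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad q'=\begin{pmatrix}q\\2Re\end{pmatrix}.$$
In Definition 2.1 for $M'$, the products with indices $j$ and $n+j$ add up to $x_j(Mx)_j$. The function $\tau\mapsto\tau+4\kappa\max\{\tau,0\}$ is subadditive, so $M'$ is $P_*(\kappa)$.

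A solution of this problem with $y=0$ solves (1). Conversely, if (1) is solvable, some vertex of its feasible set is a solution $x^*$, and $x^*\le Re$ by Cramer's rule. Then $(x^*,0)$ solves the new problem. By Lemma 2.3 (ii), every solution has $y^T(2Re-x^*)=0$, so $y=0$. It therefore suffices to solve the new problem.

The point $x=Re$, $y=2(n+1)2^bRe$ is strictly feasible, has $O(\Lambda)$-bit entries, and has $\chi\le3$. Apply Theorem 4.8 with $\log(1/\varepsilon)=\lceil C(\Lambda+\log K)\rceil$ for a large absolute constant $C$. This costs $\tilde O(Kn^{\bar\omega}\Lambda)$. The output, including the slack variables, is a point $z$ of
$$\mathcal P=\{z\in R^{4n}:\ Bz=q',\ z\ge0\},\qquad B=(-M'\ \ I).$$

By Cramer's rule there is an explicit $\Delta=2^{O(\Lambda)}$ such that the nonzero components of the vertices and of the suitably scaled extreme rays of $\mathcal P$ lie in $[1/\Delta,\Delta]$. The set $I_0=\{i:z_i\le\sqrt\varepsilon\}$ meets every complementary pair. So the face $\mathcal P_0$ on which the components in $I_0$ vanish consists of solutions.

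Write $z$ as a convex combination of vertices plus a nonnegative combination of these rays. The generators that do not vanish on $I_0$ have total coefficient at most $4n\Delta\sqrt\varepsilon<1$. Hence $\mathcal P_0\ne\emptyset$. Moreover, $z_i\le4n\Delta^2\sqrt\varepsilon$ for each component $i$ that vanishes on all of $\mathcal P_0$.

Let $S$ be the set of the other components. For $i\in S$ there is $z^*\in\mathcal P_0$ with $z_i^*\ge1/\Delta$. Let $i'$ be the index complementary to $i$. The gap of $z$ is at most $12n\,z_iz_{i'}$, so Lemma 2.3 (ii) gives $z_i^*z_{i'}\le24nK^2z_iz_{i'}$. Thus $z_i\ge1/(24nK^2\Delta)$. For large $C$, the set $S$ can therefore be read off from $z$.

The system $B_S\zeta=q'$ is consistent, and the projection of $z_S$ onto its solution set is
$$\zeta=z_S+B_S^+(q'-B_Sz_S),$$
where $B_S^+$ is the pseudoinverse. The product $\pi$ of the nonzero eigenvalues of $B_S^TB_S$ is a positive integer. There are at most $2n$ such eigenvalues, each at most $(4n2^b)^2$. Hence both $\pi$ and $\|B_S^+\|$ are $2^{O(\Lambda)}$. The residual $q'-B_Sz_S$ comes only from the small components of $z$, so $\|\zeta-z_S\|\le2^{O(\Lambda)}\sqrt\varepsilon$. For large $C$ we get $\zeta>0$, and $\zeta$, extended by zeros, lies in $\mathcal P_0$.

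Finally, $\pi B_S^+$ is an integer matrix by the Cayley–Hamilton theorem ([5]). So the components of $\zeta$ are fractions of $\tilde O(\Lambda)$ bits. For $\tau>0$ the singular value decomposition gives
$$\|B_S^+-(B_S^TB_S+\tau I)^{-1}B_S^T\|\le\tau\|B_S^+\|^3 .$$
Taking $\log(1/\tau)=\tilde O(\Lambda)$ large enough, Lemma 4.5 yields in $\tilde O(n^{\bar\omega}\Lambda)$ bit operations enough digits of $\zeta$ to determine these fractions. Each of them is recovered by continued fractions in $\tilde O(\Lambda)$ bit operations ([24]). □

**Remark 4.10.** The kernel function of [12] is at least $v+1/v-2$. Hence the starting condition $\Psi(x^0,s^0,\mu^0)\le\tau=O(n)$ of [12, Theorem 4.14] gives $\chi\le(\tau+2)^4$ and $(x^0)^Ts^0\le n\mu^0(\tau+2)^2$. For such a starting point with $\mu^0=1$, for $\varepsilon<1$, and for data as in Theorem 4.8, the algorithm has bit complexity
$$\tilde O\Big(n^{\bar\omega}\Big(\sqrt{1+2\kappa}\,\log\frac n\varepsilon+b\Big)\Big).$$

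**Remark 4.11.** The dependence on $L$ is optimal up to logarithmic factors. Indeed, for $n=1$, $M=3$ and $q=-1$, every rational $\varepsilon$-approximate solution has denominator at least $1/(3\varepsilon)$. We do not lower the exponent $\frac12$ of $\kappa$ attained in [18]. Our inner iterations consist of up to $\lceil\sqrt n\,\rceil$ steps, so earlier methods should be compared with ours by total cost rather than by iteration count. The constants are large, and we make no claim about practical efficiency.
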